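# A Cell-Probe Trade-off between Algorithm Time and Index I/O for Approximate Near Neighbor Queries on Multimedia Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multimedia object is a collection of feature vectors, so one similarity query amounts to $m$ near neighbor queries against the same $n$ vectors. Practical indexes try to share work among these queries and to keep both algorithm time and index I/O small. We prove limits on both goals in the cell-probe model, where an index may be randomized, adaptive and arbitrarily encoded. The task is to decide whether some query vector has a $(1+\varepsilon)$-approximate near neighbor in Hamming space of dimension $d=\Theta(\varepsilon^{-2}\log n)$. We assume bounded $\varepsilon$, cells of $w$ bits, and $mwd\le n^{1-\Omega(1)}$.

We show that an index of $s$ cells needs $\Omega\big(md/\log(2+\frac{sw}{n\log n})\big)$ probes, and we extend this direct-sum bound to a trade-off between probes and block reads. For fixed $\varepsilon$ and $d\le w=O(d)$, an index of any polynomial size that makes $O(m)$ probes must read $\Omega(\min\{m,n^{1+\Omega(1)}/B\})$ blocks of $B$ cells, although a scan reads only $\lceil n/B\rceil$. If also $m\ge d^2$, every cache-oblivious index loses a factor $\Omega(\log n/\log\log n)$. For polynomial-size hashing indexes with data-independent probes and $m=\lceil\sqrt n\rceil$, the loss is polynomial in $n$.

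## 1 Introduction

Images, audio and video are commonly retrieved through local descriptors, with hundreds of high-dimensional vectors per object. A query object with $m$ descriptors can be processed by $m$ separate approximate near neighbor searches. Jafari, Nagarkar and Montaño [12] argue that this wastes work. Their index, mmLSH, processes the descriptors together and manages its buffer so that a hash bucket fetched for one descriptor also serves others.

**Motivation: Two Costs in Conflict.** The study in [12] identifies two dominant costs, *algorithm time* and *index I/O time*. In its experiment, executing one descriptor at a time spends 117.6 seconds on the first and 146.0 on the second. Executing one bucket at a time spends 260.8 and 18.7 seconds. The authors tune a compromise and leave a formal cost model aside.

This raises two questions about indexes in general. How much work can the vectors of one query share? Can some index, perhaps a very large one, make both costs optimal?

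Single-query lower bounds do not answer either question. A probe may depend on many query vectors at once, so it cannot be charged to one of them. Also, those bounds require a small index, whereas a large index can hold many small ones and choose among them after seeing the query.

**Contributions of this Paper:** Suppose an index has $s$ cells of $w$ bits, and a query makes $tm$ probes that fall in $U$ blocks of $B$ cells. Let the approximation ratio $1+\varepsilon$ be bounded, let $d=\Theta(\varepsilon^{-2}\log n)$, and let $mwd\le n^{1-\Omega(1)}$. Theorem 1 states that

$$
t\,\ln\Big(2+\frac{UBw}{n\ln n}\Big)+(1+\varepsilon^2t)\,\frac Um\,\ln\Big\lceil\frac sB\Big\rceil=\Omega(d).
$$

When the second term is small, the volume $UBw$ read by one query takes the place of the size of the index. Our results are as follows.

- **A direct-sum bound.** A query needs $\Omega\big(md/\log(2+\frac{sw}{n\log n})\big)$ probes, although its answer is one bit and may be wrong with probability $1/3$. The bound is tight for $s\ge2^d$ (Corollary 1).
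- **The two costs are incompatible.** Fix $\varepsilon$ and let $d\le w=O(d)$. If $B\le n$ and $mB\ge n^{1+\Omega(1)}$, every index with $O(m)$ probes reads polynomially more blocks than a scan (Corollary 2).
- **Knowing the block size is necessary.** For $d\le w=O(d)$ and $m\ge d^2$, every cache-oblivious index loses a factor $\Omega(d/\log d)$ at some block size (Corollary 3).
- **A polynomial trade-off for hashing.** Consider polynomial-size indexes that store whole vectors and probe data-independent addresses. Away from the two trivial strategies, they cannot beat the curve obtained by running the structure of [5] on each query vector separately (Theorem 2). For them, cache-obliviousness costs a polynomial factor (Corollary 4).

## 2 Related Work

**Lower Bounds for One Query:** For randomized approximate search, Andoni, Indyk and Pătraşcu [4] proved that $O(1)$ probes require space $n^{\Omega(1/\varepsilon^2)}$. Panigrahy, Talwar and Wieder [16, 17] used *cell sampling* to prove $\Omega(\log n/\log\log n)$ probes at near-linear space. Theorem 1 contains both bounds at $m=1$. Pătraşcu and Thorup [18] proved a direct-sum theorem for the richness method, and derived bounds for exact or deterministic near neighbor search. Andoni, Laarhoven, Razenshteyn and Waingarten [5] gave a space–time curve for hashing and used hypercontractivity to prove it optimal in the list-of-points model. Theorem 2 carries that method over to batches and blocks.

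**Query Batches and External Memory:** Systems such as mmLSH [12] and Quake [14] group queries by the bucket or partition they need. Goswami, Jacob and Pagh [11] proved I/O lower bounds for reporting $k$ neighbors. They use the indexability model, in which vectors are indivisible and locating a block is free.

Frigo et al. [10] introduced cache-oblivious algorithms and asked how much they can lose against cache-aware ones. Separations are known for schedules of a fixed computation [8], sorting and permuting [9], searching [7], and the space of range reporting [2]. Time and I/O are also known to conflict for output-sensitive planar maxima and convex hulls [1]. These results restrict how data is stored or processed. Theorem 1 does not.

**Techniques:** Besides cell sampling, we borrow the use of one planted coordinate from information complexity [6], Maurey's empirical method [19], and Marton's coupling [13]. The main step combines the last two to make a cell sample independent of what it reveals about one query vector.

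## 3 Key Concepts and Problem Specification

A database is $D=(x_1,\dots,x_n)$ and a query object is $Q=(q_1,\dots,q_m)$. All vectors lie in $\{-1,1\}^d$, with Hamming distance.

**Definition 1 (Matching Problem).** Given a radius $R$ and a ratio $c>1$, answer YES if some pair $(x_i,q_j)$ has distance at most $R$. Answer NO if all pairs have distance greater than $cR$. Otherwise either answer is allowed.

The $\Gamma$-distance of [12] is the $\Gamma$-quantile of the pairwise distances between two objects. If each $x_i$ is its own object and $\Gamma=1/m$, this distance is $\min_j\operatorname{dist}(x_i,q_j)$. So an index that returns a $\Gamma$-$c$-approximate nearest object solves the matching problem after reading that object. Our bounds also apply to Euclidean distance, with ratio $\sqrt c$.

**Definition 2 (Cost Model).** An index stores an arbitrary function of $D$ in $s\le2^w$ cells of $w$ bits. The cells are divided into blocks of $B$ consecutive cells. The query algorithm knows $Q$, probes cells adaptively, and computes for free. It shares random coins with the preprocessing, and errs with probability at most $1/3$ on each input. The index has *cost $(t,U)$* if every query probes at most $tm$ distinct cells, lying in at most $U$ blocks.

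Thus $tm$ measures algorithm time. The number of distinct blocks is a lower bound on the I/Os from an initially empty buffer, whatever its size and eviction policy. When $w\ge d$ there are two obvious indexes.

**Naive Strategy 1: Table.** Store the answer for each of the $2^d$ possible query vectors. This has $t=1$ and $U=m$. Its size is polynomial when $d=O(\log n)$.

**Naive Strategy 2: Scan.** Store $D$ and read all of it. This has $tm=n$ and $U=\lceil n/B\rceil$.

The two strategies compete when $m$ exceeds $n/B$, which is the regime in which we prove a conflict.

**Notation.** Entropy and information are in nats. We write $\int f$ for the uniform average of $f$ over $\{-1,1\}^d$. Norms and densities refer to this measure. The noise operator is

$$
T_\alpha f(x)=\int k_\alpha(x,y)f(y)\,dy,\qquad k_\alpha(x,y)=\prod_{l=1}^d(1+\alpha x_ly_l).
$$

It multiplies the character $\chi_A(x)=\prod_{l\in A}x_l$ by $\alpha^{|A|}$.

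Put $\Psi(u)=u\ln u-u+1\ge0$. For a density $f$, the integral $\int\Psi(f)$ is its relative entropy with respect to the uniform measure. For $u\ge K>1$,

$$
\Psi(u)\ge(u-K)\ln K\qquad\text{and}\qquad\Psi(u)\ge u(\ln K-1).\tag{1}
$$

We use Pinsker's inequality and three other standard facts.

- **(F1)** *Hypercontractivity* [15]. For $\sigma\in[0,1]$ and $z>0$, $\|T_\sigma f\|_{1+z}\le\|f\|_{1+\sigma^2z}$.
- **(F2)** *Entropy contraction* [3]. For every density $f$, $\int\Psi(T_\alpha f)\le\alpha^2\int\Psi(f)$.
- **(F3)** Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. In particular, $\sum_jI(q_j;A)\le I(Q;A)$ when the $q_j$ are independent.

## 4 The Trade-off

### 4.1 Key Definitions

For $0<\varepsilon\le\varepsilon_0$, set

$$
c=1+\varepsilon,\qquad d=\big\lceil6(2+1/\varepsilon)^2\ln n\big\rceil,\qquad R=\frac d{2+4\varepsilon},\qquad\alpha=\frac{3\varepsilon}{1+3\varepsilon}.\tag{2}
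$$

For $n\ge3$ we have $\alpha^2d\le55\ln n$.

**Definition 3 (Null and Planted Inputs).** Under the *null distribution* $\Pr_0$, all vectors of $D$ and $Q$ are independent and uniform. Under $\Pr_j$, for $j\in[m]$, we additionally choose a uniform $i\in[n]$ and replace $q_j$ by a copy of $x_i$ in which each bit is flipped independently with probability $(1-\alpha)/2$.

Suppose $m\le n$. By Hoeffding's inequality, a pair of independent uniform vectors is within $cR$ with probability at most $n^{-3}$. The planted pair is farther apart than $R$ with probability at most $n^{-3/(1+3\varepsilon)^2}$. So null inputs are NO instances, and planted inputs are YES instances, with probability $1-o(1)$.

Now consider a deterministic index of cost $(t,U)$, with $B\le s$ and $U\le\lceil s/B\rceil$. Pad its last block with zeros, and put

$$
N=UB,\qquad\omega=\frac Um\ln\Big\lceil\frac sB\Big\rceil .
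$$

Let $W$ be the set of blocks that the query touches, completed to exactly $U$ blocks with the lowest-numbered other blocks. Then $H(W)\le m\omega$. Number the cells of $W$ in address order as *slots* $1,\dots,N$. Let $C\subseteq[N]$ be the set of probed slots, and let $a\in\{0,1\}$ indicate the answer NO.

**Definition 4 (View).** Let $S\subseteq[N]$ contain each slot independently with probability $p$, independently of $(D,Q)$. Put $Z=S\cup C$. The *view* is

$$
V=(W,\ Z,\ \text{the contents of the slots in }Z,\ a).
$$

### 4.2 Design of the Argument

The view hides the probed cells in a random sample, so it reveals little about a typical $q_j$. Add noise to the conditional law of $q_j$ given the view. To tell $\Pr_0$ from $\Pr_j$, the resulting function must be unusually small at the database vectors whenever the answer is NO.

The sample carries substantial information about only a small fraction of the database. The difficulty is that the noisy law could be concentrated on exactly that fraction, since both depend on $S$. We show that the noisy law is close to a function $G$ with a short description. Changing a few slots of $S$ then gives a sample $S'$ that is independent of $G$. Consequently $G$ cannot favor the vectors that $S'$ knows about.

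### 4.3 Theoretical Analysis

This section proves the following theorem.

**Theorem 1.** *For every $\gamma\in(0,1)$ and $\varepsilon_0>0$ there is $\kappa>0$ such that the following holds for all large $n$. Let $0<\varepsilon\le\varepsilon_0$, take $c,d,R$ from (2), and suppose $mwd\le n^{1-\gamma}$. Then every index of cost $(t,U)$ for the matching problem satisfies*

$$
t\,\ln\Big(2+\frac{UBw}{n\ln n}\Big)+(1+\varepsilon^2t)\,\frac Um\,\ln\Big\lceil\frac sB\Big\rceil\ \ge\ \kappa d.\tag{3}
$$

Here $\varepsilon$ may depend on $n$. In this section, constants and $o(1)$ terms depend only on $\gamma$ and $\varepsilon_0$.

We need four lemmas. The first concerns two properties of the view.

- $\mathcal P1$) Given $V$, the query $Q$ and the database $D$ are independent.
- $\mathcal P2$) $I(Q;V)\le m\big(\omega+t\ln\frac1p\big)+\ln2$, and $I(Q;D,W)\le m\omega$.

**Lemma 1.** *Both properties hold under the null distribution.*

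*Proof.* Fix a possible view $v$. For given $D$ and $Q$, this view can occur only if two conditions hold:

1. The memory built from $D$ agrees with the contents recorded in $v$.
2. The algorithm, simulated on $Q$ with those contents, probes only recorded cells and produces the recorded $W$ and $a$.

If both hold, $v$ has probability $p^{|Z|-|C|}(1-p)^{N-|Z|}$, and $|C|$ is determined by $(Q,v)$. So the joint probability of $(D,Q,v)$ is a function of $(D,v)$ times a function of $(Q,v)$. This proves $\mathcal P1$.

Since $Q$ and $D$ are independent,

$$
I(Q;V)\le I(Q;V\mid D)\le H(W)+\ln2+I(Q;Z\mid D).
$$

Given $(D,Q)$, the law of $Z$ has relative entropy $|C|\ln\frac1p$ with respect to the law of $S$. Hence $I(Q;Z\mid D)\le tm\ln\frac1p$. Finally, $I(Q;D,W)=I(Q;W\mid D)\le m\omega$. ∎

The second lemma supplies the short descriptions.

**Lemma 2.** *There is a constant $\delta\in(0,\gamma/100]$ with the following property for large $n$. Put $K=n^{3\delta}$ and $\Delta=\delta\alpha^{-2}\ln n$. There is a family $\mathcal G$ of functions $\{-1,1\}^d\to[0,K]$, with $\ln|\mathcal G|\le n^{\gamma/4}d$, such that whenever $0\le f\le e^\Delta$ and $\int f\le1$, the function $g=T_\alpha f$ satisfies*

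$$
\int(g-K)_+\le n^{-\delta}\qquad\text{and}\qquad\|\min(g,K)-G\|_1\le K^{-2}\ \text{ for some }G\in\mathcal G .
$$

*Proof.* By (F1), $\|T_\sigma f\|_2\le\|f\|_{1+\sigma^2}\le e^{\sigma^2\Delta}$ for $\sigma\in[0,1]$. Taking $\sigma=\alpha$ gives $\int(g-K)_+\le\|g\|_2^2/K\le n^{-\delta}$.

Let $\beta=\max\{\frac12,\frac{3\varepsilon_0}{1+3\varepsilon_0}\}<1$ and $\sigma=\alpha/\beta\le\min\{1,2\alpha\}$. Then $g=T_\beta T_\sigma f$ and $\|T_\sigma f\|_2\le n^{4\delta}$. Put $k=\lceil11\delta\ln n/\ln(1/\beta)\rceil$, and let $g^{\le k}$ be the part of $g$ of degree at most $k$. Then

$$
\|g-g^{\le k}\|_2\le\beta^kn^{4\delta}\le n^{-7\delta}.
$$

For each $y$ in the cube, let $P_y=\sum_{|A|\le k}\alpha^{|A|}\chi_A(y)\chi_A$. If $\delta$ is small enough that $k\le55\ln n$, its squared norm is

$$
L=\sum_{l\le k}\alpha^{2l}\binom dl\le\sum_{l\le k}\frac{(55\ln n)^l}{l!}\le\Big(\frac{55e\ln n}{k}\Big)^k=n^{O(\delta\ln(1/\delta))}.
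$$

Fix $\delta\le\gamma/100$ so small that $L\le n^{\gamma/10}$.

Consider the random function that equals $P_y$ with probability $2^{-d}f(y)$, and zero with the remaining probability. Its mean is $g^{\le k}$. The average of $r=\lceil Ln^{14\delta}\rceil\le n^{\gamma/4}$ independent copies has expected squared $L_2$ error at most $L/r\le n^{-14\delta}$. So some such average is within $2n^{-7\delta}\le K^{-2}$ of $g$ in $L_2$.

Let $\mathcal G$ consist of all averages of $r$ functions from $\{P_y\}\cup\{0\}$, clipped to $[0,K]$. Clipping is a contraction, and $|\mathcal G|\le(2^d+1)^r\le e^{rd}$. ∎

The third lemma is Marton's coupling [13], in a form suited to small $p$.

**Lemma 3.** *Let $A$ be jointly distributed with $S$, and suppose $I(S;A)\le h$. From $(S,A)$ and fresh randomness one can generate a set $S'$ that has the law of $S$, is independent of $A$, and satisfies*

$$
\mathbb E|S\triangle S'|\le\sqrt{2pNh}+2h .
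$$

*Proof.* Let $p_u$ be the probability that $u\in S$, given $A$ and $S\cap[u-1]$. For $u=1,\dots,N$ in order, decide whether $u\in S'$ by the maximal coupling of Bernoulli$(p_u)$ with Bernoulli$(p)$. Given $A$ and the earlier decisions, $u\in S'$ has probability $p$. So $S'$ has the required law and independence.

Let $e_u$ be the relative entropy of Bernoulli$(p_u)$ with respect to Bernoulli$(p)$. The chain rule gives $\sum_u\mathbb Ee_u=I(S;A)$. Taylor's theorem gives $e_u\ge(p_u-p)^2/(2\max\{p_u,p\})$, and hence $|p_u-p|\le\sqrt{2pe_u}+2e_u$. Sum over $u$ and apply Cauchy–Schwarz. ∎

From now on, $i$ is uniform in $[n]$ and independent of everything else, and $\mathbb E$ includes the average over $i$. Write $x_{<i}=(x_1,\dots,x_{i-1})$.

**Lemma 4.** *Let $A,A'$ be jointly distributed with the uniform database $D$. Let $\varphi_i$ be the conditional density of $x_i$ given $(A',x_{<i})$. If each $F_i:\{-1,1\}^d\to[0,K]$ is determined by $(A,A',x_{<i})$, then*

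$$
\Big|\mathbb EF_i(x_i)-\mathbb E\!\int F_i\varphi_i\Big|\le K\sqrt{\frac{H(A\mid A')}{2n}} .
$$

*If $A'$ is constant, then $\varphi_i=1$.*

*Proof.* Let $\varphi_i^+$ be the density of $x_i$ given $(A,A',x_{<i})$. Then $\mathbb EF_i(x_i)=\mathbb E\int F_i\varphi_i^+$. The expected relative entropies of $\varphi_i^+$ with respect to $\varphi_i$ sum to $I(D;A\mid A')\le H(A\mid A')$. Apply the inequalities of Pinsker and Jensen. ∎

*Proof of Theorem 1.* We may assume $B\le s$ and $U\le\lceil s/B\rceil$, since lowering $B$ or $U$ to these values does not increase the left side of (3). Then $N\le2s\le2^{w+1}$. Fix the coins so that

$$
\Pr\nolimits_0[\mathrm{NO}]-\frac1m\sum_{j=1}^m\Pr\nolimits_j[\mathrm{NO}]\ge\frac13-o(1).\tag{4}
$$

All expectations and information quantities below refer to the null distribution.

**Step 1: Parameters.** Put $\Lambda=\ln(2+\frac{Nw}{n\ln n})$. Suppose for contradiction that

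$$
t\Lambda+(1+\varepsilon^2t)\omega<\kappa d,
$$

where $\kappa\le\gamma/3000$ is a small constant. Then $t\le d$ and $\omega\le\kappa d$. Take $\delta,K,\Delta,\mathcal G$ from Lemma 2, and set

$$
M=e^{1+20\alpha^2\omega},\qquad p=\frac{\delta e^{-\Lambda}}{10M}.
$$

Since $\alpha^2d\le55\ln n$,

$$
M\le n^{\gamma/2},\qquad m\omega\le n^{1-\gamma},\qquad pNw\le\frac{\delta n\ln n}{10M}.\tag{5}
$$

Also $\Lambda\ge\ln2$ and $\alpha\le3\varepsilon$, so $\ln\frac1p=O(\Lambda+\varepsilon^2\omega)$. Hence $\omega+t\ln\frac1p=O(\kappa d)$, with a constant independent of $\kappa$. As $\Delta\ge\delta d/55$, property $\mathcal P2$ lets us choose $\kappa$ so that

$$
\frac{I(Q;V)}{m\Delta}\le\frac1{20}+o(1).\tag{6}
$$

**Step 2: The planted probability.** Fix $j$. Let $f_V$ be the density of $q_j$ given $V$. By $\mathcal P1$, it is also the density of $q_j$ given $(V,D)$. Put

$$
g=T_\alpha\big(a\cdot\min(f_V,e^\Delta)\big).
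$$

Choose $G\in\mathcal G$ for this $g$ by Lemma 2, as a function of $V$, and put $\eta=|G-\min(g,K)|$. Then $0\le\eta\le K$ and $\int\eta\le K^{-2}$.

The density of $\Pr_j$ with respect to $\Pr_0$ is the average of $k_\alpha(x_i,q_j)$ over $i$. Therefore

$$
\Pr\nolimits_j[\mathrm{NO}]=\mathbb E\big[a\,k_\alpha(x_i,q_j)\big]=\mathbb E\big[a\,T_\alpha f_V(x_i)\big]\ge\mathbb Eg(x_i).\tag{7}
$$

By (1), $\mathbb E\int(f_V-e^\Delta)_+\le I(q_j;V)/\Delta$. The noise operator preserves integrals, and $\int G\ge\int g-o(1)$ by Lemma 2. Moreover $H(G)\le n^{1-3\gamma/4}$, so Lemma 4 with $A=G$ and constant $A'$ gives $\mathbb EG(x_i)=\mathbb E\int G+o(1)$. Together,

$$
\mathbb EG(x_i)\ge\Pr\nolimits_0[\mathrm{NO}]-\frac{I(q_j;V)}\Delta-o(1).\tag{8}
$$

It remains to compare $g$ with $G$ at the database vectors.

**Step 3: An independent sample.** Put $h=\ln|\mathcal G|$, so that $wh\le n^{1-3\gamma/4}$. The set $S$ is independent of $(D,W)$, and hence $I(S;D,W,G)\le h$. Apply Lemma 3 to obtain $S'$ independent of $(D,W,G)$. Define

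$$
V'=(W,\ S',\ \text{the contents of the slots in }S').
$$

To recover $V$ from $V'$, it suffices to give $a$ and to list the slots of $Z\triangle S'\subseteq C\cup(S\triangle S')$ with their contents. Each entry takes $O(w)$ bits. By Lemma 3, (5) and $wtm\le n^{1-\gamma}$,

$$
H(V\mid V')=O\Big(1+wtm+\sqrt{pNw\cdot wh}+wh\Big)\le n^{1-\gamma/3}.\tag{9}
$$

Let $\varphi_i$ be the density of $x_i$ given $(V',x_{<i})$. Call $i$ *exposed* if $\varphi_i(x_i)>K$. Whether a given $i$ is exposed is determined by $(D,W,S')$. Pointwise,

$$
g(x_i)\ge G(x_i)-\eta(x_i)\mathbf 1[i\text{ not exposed}]-G(x_i)\mathbf 1[i\text{ exposed}].\tag{10}
$$

**Step 4: Vectors that are not exposed.** Apply Lemma 4 with $A=V$, $A'=V'$ and $F_i=\eta\cdot\mathbf 1[\varphi_i\le K]$. We have $\int F_i\varphi_i\le K\int\eta\le1/K$. By (9),

$$
\mathbb E\big[\eta(x_i)\mathbf 1[i\text{ not exposed}]\big]\le\frac1K+Kn^{-\gamma/6}=o(1).\tag{11}
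$$

**Step 5: Exposed vectors.** Since $S'$ is independent of $(D,W)$, we have $I(D;V')\le m\omega+pNw$. The chain rule gives $\mathbb E\int\Psi(\varphi_i)=I(D;V')/n$. Using (1), (5) and $\ln K-1\ge2\delta\ln n$,

$$
M\Pr[i\text{ exposed}]=M\,\mathbb E\!\int\varphi_i\mathbf 1[\varphi_i>K]\le\frac{M(m\omega+pNw)}{2\delta n\ln n}\le\frac1{20}+o(1).\tag{12}
$$

Let $\bar G=\mathbb E[G\mid D,W]$. Given $(D,W)$, the function $G$ and the set $S'$ are independent. Hence

$$
\mathbb E\big[G(x_i)\mathbf 1[i\text{ exposed}]\big]=\mathbb E\big[\bar G(x_i)\mathbf 1[i\text{ exposed}]\big]\le M\Pr[i\text{ exposed}]+\mathbb E(\bar G(x_i)-M)_+ .\tag{13}
$$

To bound the last term, draw $\lceil K^3\rceil$ independent copies of $G$ from its conditional law given $(D,W)$. Let $G^*$ be their average. Then $\mathbb E\|G^*-\bar G\|_1\le K^{-1/2}$ and $H(G^*)\le2K^3h\le n^{1-\gamma/2}$. Apply Jensen's inequality, and then Lemma 4 with $A=G^*$ and constant $A'$:

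$$
\mathbb E(\bar G(x_i)-M)_+\le\mathbb E(G^*(x_i)-M)_+\le\mathbb E\!\int(G^*-M)_++o(1)\le\mathbb E\!\int(\bar G-M)_++o(1).
$$

Let $\psi=\mathbb E[f_V\mid D,W]$. Since $W$ is part of $V$, this is the density of $q_j$ given $(D,W)$. From $G\le T_\alpha f_V+\eta$ we get $\bar G\le T_\alpha\psi+\mathbb E[\eta\mid D,W]$. By (1) and (F2),

$$
\mathbb E(\bar G(x_i)-M)_+\le\frac{\mathbb E\int\Psi(T_\alpha\psi)}{\ln M}+o(1)\le\frac{\alpha^2I(q_j;D,W)}{\ln M}+o(1).\tag{14}
$$

**Step 6: Averaging.** Combining (7), (8) and (10)–(14) gives, uniformly in $j$,

$$
\Pr\nolimits_0[\mathrm{NO}]-\Pr\nolimits_j[\mathrm{NO}]\le\frac{I(q_j;V)}\Delta+\frac1{20}+\frac{\alpha^2I(q_j;D,W)}{\ln M}+o(1).
$$

Average over $j$ and use (F3). The first term contributes at most $1/20+o(1)$ by (6). The third contributes at most $\alpha^2\omega/\ln M\le1/20$ by $\mathcal P2$. The total is at most $3/20+o(1)$, which contradicts (4). ∎

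### 4.4 A Polynomial Trade-off for Hashing Indexes

For fixed $c$, Theorem 1 gives at most a logarithmic lower bound on $t$. A polynomial one, for indexes whose I/O is within polylogarithmic factors of a scan, would imply a polynomial single-query cell-probe lower bound at near-linear space. That is a long-standing open problem. We can prove polynomial bounds for the following class.

**Definition 5 (Hashing Index).** Each cell holds at most one database vector, and the placement may depend arbitrarily on $D$. The set of probed cells depends only on $Q$ and the coins. On a YES instance, with probability at least $2/3$, some probed cell must hold a vector within $cR$ of some $q_j$.

An address may depend on all $m$ query vectors jointly. The class includes locality sensitive hashing with fixed-capacity buckets and data-independent multi-probe rules. It also includes the scan, and the table whose cell $y$ holds a nearest database vector to $y$.

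**Theorem 2.** *Fix $c>1$, a polynomial bound $3\le s\le n^{O(1)}$, and $\rho_q,\rho_u\ge0$ with*

$$
c\sqrt{\rho_q}+(c-1)\sqrt{\rho_u}<\sqrt{2c-1}.\tag{15}
$$

*For large $n$ there are $d=O(\log n)$ and $R$ such that, for all $m\le n$ and all $B$, no hashing index satisfies both*

$$
tm\le\min\Big\{mn^{\rho_q},\frac n{100}\Big\}\qquad\text{and}\qquad U\le\min\Big\{\frac{n^{1+\rho_u}}B,\frac m{20\ln s}\Big\}.
$$

The second entries of the two minima exclude the scan and the table.

*Proof.* In this proof we replace the parameters (2). By (15), we can choose $\alpha\in(1-1/c,1)$ with $(\sqrt{\rho_q}+\alpha\sqrt{\rho_u})^2<1-\alpha^2$. The left side is the infimum of $(\rho_q+\alpha^2\rho_uz)(1+1/z)$ over $z>0$. So we can fix $z>0$ with

$$
\rho_q+\alpha^2\rho_uz<(1-\alpha^2)\frac z{1+z}.\tag{16}
$$

Take $R=\theta d$ with $\frac{1-\alpha}2<\theta<\frac1{2c}$, and let $d$ be a large enough multiple of $\ln n$.

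Draw the input from $\Pr_j$ with $j$ uniform. With probability $1-o(1)$, the planted pair $(x_i,q_j)$ is within $R$ and every other pair is beyond $cR$. If the index exists, we can therefore fix its coins so that, with probability at least $1/2$, a probed cell holds the planted $x_i$.

For a cell or block $v$, let $\pi_v$ be the probability that a uniform $Q$ touches $v$. Let $f_{v,j}(y)$ be this probability conditioned on $q_j=y$. Say that $v$ is *aimed at* $(j,y)$ if $f_{v,j}(y)>e^2\pi_v$. We ignore all $v$ with $\pi_v=0$.

Conditioning $Q$ on touching $v$ gives relative entropy $\ln(1/\pi_v)$ and marginal densities $f_{v,j}/\pi_v$. By (1) and (F3),

$$
\sum_j\int f_{v,j}(y)\,\mathbf 1[v\text{ aimed at }(j,y)]\,dy\le\pi_v\ln\frac1{\pi_v}\le\Big(\pi_v+\frac1s\Big)\ln s .\tag{17}
$$

The right side sums to at most $2tm\ln s$ over cells, and to at most $2U\ln s$ over blocks. Every success falls into one of three cases.

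*Case 1: some touched block is aimed at $(j,q_j)$.* Under the planted distribution, $Q$ is uniform and independent of $j$. By (17), this case has probability at most $2U\ln s/m\le1/10$.

*Case 2: a probed cell holds $x_i$ and is not aimed at $(j,q_j)$.* Given $D$, a cell $v$ holds the planted vector with probability at most $1/n$. Given also $(i,j,q_j)$, it is probed with probability $f_{v,j}(q_j)$. So this case has probability at most $\sum_ve^2\pi_v/n\le e^2/100<1/10$.

*Case 3: a probed cell $v$ holds $x_i$ and is aimed at $(j,q_j)$, but its block $b(v)$ is not.* Define

$$
h_v(y)=\frac1m\sum_jf_{v,j}(y)\,\mathbf 1[v\text{ is aimed at }(j,y)\text{ and }b(v)\text{ is not}].
$$

Since $f_{v,j}\le f_{b(v),j}$, we have $h_v\le e^2\pi_{b(v)}$. Also $\sum_v\pi_{b(v)}\le BU$, and (17) gives $\sum_v\int h_v\le2t\ln s$.

Put $\xi=1+\alpha^2z$. Whatever the placement, Case 3 has probability at most

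$$
\begin{aligned}
\frac1n\sum_v\mathbb E\max_{l\le n}T_\alpha h_v(x_l)
&\le n^{\frac1{1+z}-1}\sum_v\|T_\alpha h_v\|_{1+z}\le n^{\frac1{1+z}-1}\sum_v\|h_v\|_\xi\\
&\le n^{\frac1{1+z}-1}\,(e^2BU)^{1-1/\xi}\,(2t\ln s)^{1/\xi}.
\end{aligned}
$$

The second step is (F1). The third uses $\|h_v\|_\xi\le\|h_v\|_\infty^{1-1/\xi}\|h_v\|_1^{1/\xi}$ and Hölder's inequality.

Substitute $BU\le n^{1+\rho_u}$ and $t\le n^{\rho_q}$. The exponent of $n$ becomes

$$
\frac1\xi\Big(\rho_q+\alpha^2\rho_uz-(1-\alpha^2)\frac z{1+z}\Big),
$$

which is negative by (16). So the three cases have total probability at most $1/5+o(1)$, a contradiction. ∎

For comparison, suppose (15) fails. Then [5] gives a single-query structure for Hamming space that, for $d=O(\log n)$, has space $n^{1+\rho_u+o(1)}$ and time $n^{\rho_q+o(1)}$. Running it on each $q_j$ gives $t\le n^{\rho_q+o(1)}$ and $U\le\lceil n^{1+\rho_u+o(1)}/B\rceil$ for every $B$. So the boundary in Theorem 2 is reached by treating the query vectors separately and reading no block twice. That structure is adaptive, so it is not itself covered by Definition 5.

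## 5 Discussion of the Results

Corollaries 1–3 assume the hypotheses of Theorem 1 and hold for unrestricted indexes.

**Effect of the Number of Query Vectors:** The first consequence ignores blocks.

**Corollary 1.** *Every index needs at least $\kappa md/\ln(2+\frac{sw}{n\ln n})$ probes. For $s\ge2^d$, the optimal number of probes is $\Theta(1+md/\log s)$.*

*Proof.* Apply (3) with $B=s$ and $U=1$. If $s\ge2^d$, then $w\le n\le s$, so the denominator is $O(\log s)$. For the upper bound, tabulate the answer for every tuple of $\lfloor(\log_2s)/d\rfloor$ query vectors. ∎

In particular, for fixed $\varepsilon$, an index of $O(n\log n)$ bits needs $\Omega(m\log n)$ probes.

**Effect of Block Size:** From here on let $d\le w\le\lambda d$ for a constant $\lambda$. For fixed $\varepsilon$, a suitable $\lambda$ permits any given polynomial index size.

**Corollary 2.** *Fix $\varepsilon$ and let $B\le n$.*

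*(a) If $t$ is a constant, then $U=\Omega\big(\min\{m,\ n^{1+3\kappa/(\varepsilon^2t)}/B\}\big)$. If moreover $\varepsilon^2t\le3\kappa$, then $U=\Omega(m)$.*

*(b) If $U=O(n/B)$ and $mB\ge nd^2$, then $t=\Omega(\log n)$.*

*Proof.* (a) One of the two terms in (3) is at least $\kappa d/2$. If it is the second, then $\ln s\le\lambda d$ gives $U=\Omega(m)$. If it is the first, then $d\ge6\varepsilon^{-2}\ln n$ gives

$$
2+\frac{UBw}{n\ln n}\ge n^{3\kappa/(\varepsilon^2t)},
$$

and $w=O(\ln n)$ gives the claim. The last statement follows from $n^2/B\ge m$.

(b) We may assume $t\le d$. Then the second term in (3) is $O(1)$ and the first is $O(t)$. ∎

Thus, for every constant $t$, there is a constant approximation ratio at which any index with $tm$ probes reads $\Omega(m)$ blocks. This holds even when the whole database fits in one block, and $m$ may be as large as $n^{1-\gamma}/O(\log^2n)$.

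**Effect of Not Knowing the Block Size:** An index is *cache-oblivious* if its layout and probes do not depend on $B$. Its *loss* is the least $A$ such that it reads at most $A\min\{m,\lceil n/B\rceil\}$ blocks for every $B$. An index that knows $B$ meets this bound with $A=1$, by choosing between the two naive strategies.

**Corollary 3.** *If $m\ge d^2$, every cache-oblivious index has loss $\Omega(d/\log d)$.*

*Proof.* We may assume $A\le d/\ln d$. Block size $1$ shows that we can take $t=A$. At block size $n$ we have $U\le A$. Apply (3) with $B=n$. Since $\varepsilon^2d=O(\ln n)$ and $d\ge24\ln n$, the second term is

$$
O\Big((1+\varepsilon^2d)\,\frac{Ad}{m}\Big)=O\Big(\frac{\ln n}{\ln d}\Big)=o(d).
$$

The first term is $O(A\ln d)$. ∎

For fixed $\varepsilon$ the loss is $\Omega(\log n/\log\log n)$, and both naive strategies use polynomial space. Taking $d=\Theta(n^{1/5})$ and $m=d^2$ makes the loss polynomial in $n$, but the table then has exponential size. For hashing indexes the loss is polynomial even with polynomial space.

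**Corollary 4.** *Fix $c>1$ and $0<\rho<\min\{\frac12,\frac1{2c-1}\}$. For $m=\lceil\sqrt n\rceil$, suitable $d=O(\log n)$ and $R$, and large $n$, every cache-oblivious hashing index of polynomial size has loss greater than $n^\rho$.*

*Proof.* A loss of at most $n^\rho$ gives $t\le n^\rho$, and $U\le n^\rho$ at $B=n$. This contradicts Theorem 2 with $\rho_q=\rho_u=\rho$. ∎

## 6 Conclusion

We proved a direct-sum bound for multi-vector near neighbor queries and strengthened it to a trade-off between probes and block reads. For constant approximation and logarithmic cell size, the conflict between algorithm time and index I/O observed in [12] is unavoidable once a query of at most $n^{1-\Omega(1)}$ vectors has polynomially more vectors than the database has blocks. Adaptivity, encoding and polynomial extra space do not remove it.

Two limits remain. Our hard instances have $\Gamma=1/m$, so they do not address constant $\Gamma$. The polynomial curve of Theorem 2 is proved only for hashing indexes, and extending it to all indexes would require polynomial static cell-probe lower bounds.
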